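# EMPIRICAL BAYES SOLUTIONS WHEN THE LIKELIHOOD IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In an empirical Bayes problem each of many units has a distribution $F$ of its own, drawn from an unknown prior, and supplies $j$ independent observations, or replicates, from $F$. The theory begun by Robbins [15] takes $F$ to lie in a known family. Cogburn [4] asked what can be done when the data do not determine the Bayes rule. He grouped the priors into slices and took as his standard the envelope, that is, the minimax risk on each slice. His example with an unknown error law suggests that a lower envelope must be bought with more knowledge of that law. When no family at all is assumed, the established method regresses one replicate on the others (Johns [12], Ignatiadis, Saha, Sun and Muralidharan [10]). It learns the Bayes rule for only $j-1$ replicates. This paper asks when the full Bayes risk can be reached without knowing the family, and at what cost. Throughout, the second moment of $F$ is assumed to have a known bound.

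Section 2 constructs one sequence of rules that attains Cogburn's envelope asymptotically at every prior, for a continuous loss on a compact decision space. Suppose the prior is carried by some family for which a statistician who knew the family could learn the posterior mean from $m$ replicates. We prove that for $j\ge 2m+2$, and a loss depending on $F$ through its mean, the envelope equals the Bayes risk. In particular, with four replicates a single sequence of rules is asymptotically optimal in every identifiable mixture model.

Section 3 determines the cost of ignorance for squared error loss. In replicates, the cost is the passage from $m$ to $2m+1$. This number suffices under a local domination condition, and $2m$ does not. In units, the cost is a squaring of the sample size. Consider families of uniformly analytic densities on an interval, bounded above and away from zero. If the regret with the family known is of order $n^{-\alpha}$, where $0<\alpha\le1$, then with the family unknown the minimax regret is $n^{-\alpha/2}$ up to logarithms. We also find the minimax exponent under a second condition, which at its strongest removes the squaring.

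Section 4 treats Poisson and normal observations with compactly supported priors. With three or more replicates, a rule that is told only whether the data are counts has regret at most $n^{-1+o(1)}$.

The rule of Section 2 comes with no rate and is not practical. The rules of Section 3 require only matrix computations, but we do not find the exact logarithmic factors in their rates.

The closest earlier work concerns identification. Hu and Schennach [9] identify a latent variable model from three measurements, within a class of models satisfying injectivity and density conditions. Vandermeulen and Scott [17] show that a finite mixture with linearly independent components is determined among finite mixtures by four replicates. Theorem 2.2 extends this to arbitrary priors and arbitrary competitors, and covers cases where the prior is not identified. Its proof is in the spirit of the flat extension theorem of Curto and Fialkow [5]. Prediction from triples of observations appears, for finitely many states, in Hsu, Kakade and Zhang [8]. The product form of the bias in Theorem 3.1 is the double robustness familiar from inverse problems [1], and the duality in Theorem 3.4 follows Donoho and Liu [6]. Other approaches to an unknown likelihood assume additive errors [2], [13] or approximate normality [3]. Neither assumption is made here.

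**2. Stringent solutions without a likelihood.** The problem has the following ingredients.

1. The *parameter space* $\Theta$ consists of all distributions $F$ on the line with $\int x^2\,dF\le K^2$, where $K\ge1$ is fixed. It is compact in the weak topology, and the mean $\mu=\mu(F)$ is continuous on it. We write $F^rh$ for the integral of $h$ under the $r$-fold product of $F$.

2. The space $\Pi$ of all *priors* on $\Theta$ is also compact. Under $\pi\in\Pi$, the law of $r$ replicates from one unit is $P^r_\pi=\int F^r\,\pi(dF)$. Expectation under $\pi$ is written $E$.

3. The *decision space* $D$ is compact metric, and the *loss* $L$ is continuous on $\Theta\times D$. A rule $\delta$, possibly randomized, uses the $j$ replicates $X=(X_1,\dots,X_j)$. Its risk is $R^*(\pi,\delta)$, and the Bayes risk is $r^*(\pi)=\inf_\delta R^*(\pi,\delta)$.

4. An *empirical Bayes rule* $\delta_n$ may also use the $j$ replicates of each of $n$ independent past units. Its risk is $R_n^*(\pi,\delta_n)$, and its *regret* is $R_n^*(\pi,\delta_n)-r^*(\pi)$. A sequence of rules is *asymptotically optimal* at $\pi$ if the regret tends to 0.

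5. Two priors lie in the same *slice*, written $\pi\sim\pi'$, if $P^j_\pi=P^j_{\pi'}$. The *envelope* is
$$r^*_\sim(\pi)=\inf_\delta\sup_{\pi'\sim\pi}R^*(\pi',\delta).$$
A sequence of rules is *asymptotically stringent* if $\limsup R^*_n(\pi,\delta_n)\le r^*_\sim(\pi)$ for every $\pi\in\Pi$.

By *squared error* we mean $L=(\mu-d)^2$ with $D=[-K,K]$. In that case randomization is unnecessary, the Bayes rule is $\delta_\pi=E(\mu\mid X)$, and the regret is
$$E\int(\delta_n-\delta_\pi)^2\,dP^j_\pi. \tag{2.1}$$

THEOREM 2.1. *For every $j$ we have $r^*_\sim(\pi)=\max_{\pi'\sim\pi}r^*(\pi')$, and an asymptotically stringent sequence exists.*

PROOF. Let $\Delta_0$ be the convex set of rules that choose among finitely many decisions, with probabilities continuous in $x$. For $\delta\in\Delta_0$ the risk is continuous and affine in $\pi$. Any rule can be rounded to a finite net in $D$, and its probabilities can then be approximated in $L^1(P^j_\pi)$ by continuous ones. Hence $r^*=\inf_{\Delta_0}R^*(\cdot,\delta)$, and $r^*$ is upper semicontinuous.

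The minimax theorem [7] permits the interchange of infimum and maximum for a function that is affine in each variable and continuous in the variable ranging over a compact convex set. Thus, for nonempty compact convex $\Gamma\subset\Pi$,
$$\inf_{\delta\in\Delta_0}\max_{\pi\in\Gamma}R^*(\pi,\delta)=\max_{\pi\in\Gamma}r^*(\pi). \tag{2.2}$$
Taking $\Gamma$ to be a slice proves the first assertion.

Choose continuous functions $g_1,g_2,\dots$ on $\mathbb R^j$, bounded by 1, that separate probability measures. Put $\rho(P,Q)^2=\sum_l2^{-l}(Pg_l-Qg_l)^2$. Let $\hat P$ be the empirical law of the past units, and let
$$\Gamma_n=\{\pi':\rho(P^j_{\pi'},\hat P)\le n^{-1/4}\}.$$
This set is compact and convex. Since $E\rho(\hat P,P^j_\pi)^2\le 1/n$, it contains the true $\pi$ with probability at least $1-n^{-1/2}$.

The space $C(\Pi)$ is separable, so $\Delta_0$ may be replaced in (2.2) by a fixed sequence of rules. Let $\delta_n$ be the first of these that comes within $1/n$ of the infimum for $\Gamma_n$, or a fixed rule if $\Gamma_n$ is empty. This choice is measurable, and
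$$R^*_n(\pi,\delta_n)\le\max\{r^*(\pi'):\rho(P^j_{\pi'},P^j_\pi)\le2n^{-1/4}\}+O(n^{-1/2}).$$
By compactness and upper semicontinuity, the maximum decreases to $r^*_\sim(\pi)$. ∎

For squared error and $j\ge2$, this sequence is asymptotically at least as good as the regression method. The limit of that method in [10] is the average of the $j$ Bayes rules that each omit one replicate. The risk of this average is constant on the slice, because the omitted replicate is unbiased for $\mu$ and $E\mu^2=EX_1X_2$. It is therefore at least $r^*_\sim$.

Call a Borel family $\mathcal M\subset\Theta$ *$m$-identifiable* if $P^m_\pi$ determines $\pi$ among the priors on $\mathcal M$. Call it *$m$-solvable* if $P^m_\pi$ determines $E(\mu\mid X_1,\dots,X_m)$ among those priors. By (2.1), solvability is necessary for a statistician who knows $\mathcal M$, and has $m$ replicates, to possess a sequence that is asymptotically optimal for squared error at every prior on $\mathcal M$.

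Let $\Pi_m$ be the set of priors carried by some $m$-solvable family. Let $H_m$ be the closure in $L^2(\pi)$ of the functions $F\mapsto F^mh$, with $h$ bounded and Borel.

LEMMA 2.1. *If $\pi\in\Pi_m$, then $\mu H_m\subset H_m$. If $\pi$ is carried by an $m$-identifiable family, then $H_m=L^2(\pi)$.*

PROOF. Let $g\ne0$ be orthogonal to $H_m$. Since $1\in H_m$, we have $Eg^+=Eg^-=a>0$. The priors $g^+\pi/a$ and $g^-\pi/a$ are distinct, are carried by the same family as $\pi$, and have the same law of $m$ replicates. This is impossible for an identifiable family. For a solvable family it gives $E[g\,\mu F^mh]=0$ for every bounded $h$. Thus $\mu F^mh\in H_m$, and the first assertion follows because $\mu$ is bounded. ∎

The lemma says that $\mu F^mh$ can be approximated by $F^mh^*$ for a suitable $h^*$. Robbins' identity for the Poisson family and Stein's for the normal are exact relations of this kind. The point of the next theorem is that such a relation can be verified from the data.

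THEOREM 2.2. *Let $\pi\in\Pi_m$ and $j\ge2m+2$, and let $\pi'$ be any prior in $\Pi$ with $\pi'\sim\pi$.*

(i) *The joint law of $(\mu,X)$ is the same under $\pi$ and $\pi'$. Hence, if the loss depends on $F$ only through $\mu$, then $r^*_\sim(\pi)=r^*(\pi)$, and the sequence of Theorem 2.1 is asymptotically optimal at $\pi$.*

(ii) *If $\pi$ is carried by an $m$-identifiable family, then $\pi'=\pi$, and the same conclusions hold for every continuous loss.*

PROOF. The expectation of $(F^mh)^2$ is determined by the law of $2m$ replicates. So the identity map on the functions $F^mh$ extends to an isometry $U:H_m\to L^2(\pi')$. For $v\in H_m$ and bounded $g$,
$$E_\pi[v\,F^{j-m}g]=E_{\pi'}[Uv\cdot F^{j-m}g]. \tag{2.3}$$
This holds for $v=F^mh$ because $\pi\sim\pi'$, and in general by continuity.

Let $\ell$ be either $\mu$ or a function $F\mapsto F^1c$ with $c$ bounded and continuous, and suppose that $\ell H_m\subset H_m$. Given $v=F^mh$, choose $v_i=F^mh_i$ tending to $\ell v$ in $L^2(\pi)$. Expanding the square shows that $E(\ell v-v_i)^2$ is determined by the law of $2m+2$ replicates. Hence $v_i\to\ell v$ in $L^2(\pi')$ as well. It follows that
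$$U(\ell v)=\ell\,Uv, \tag{2.4}$$
first for $v=F^mh$ and then for all $v\in H_m$.

By Lemma 2.1 we may take $\ell=\mu$ and iterate (2.4). Then (2.3) shows that $E[\mu^k\,F^mh\,F^{j-m}g]$ is the same under both priors, for all $k,h,g$. Since $\mu$ is bounded, this proves (i).

In case (ii), (2.4) holds for every $\ell=F^1c$. Starting from $v=1$ and taking $g=1$ in (2.3), we find that every product of such functions has the same expectation under both priors. The Stone–Weierstrass theorem gives $\pi'=\pi$. ∎

Four replicates thus serve simultaneously for the Poisson family, for all location families whose characteristic function vanishes on no interval (Teicher [16]), and for every other identifiable family. Six serve for normal laws whose mean and variance both vary between units. Indeed, $(X_1+X_2,X_1-X_2)$ then has characteristic function $E\exp\{2is\mu-\sigma^2(s^2+t^2)\}$, which determines the prior by Laplace inversion in $t^2$ and Fourier inversion in $s$.

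THEOREM 2.3. *Let the loss be squared error.*

(i) *If $j\le2m$, no sequence is asymptotically optimal throughout $\Pi_m$.*

(ii) *If $j=2m+1$, no sequence is both asymptotically stringent and asymptotically optimal throughout $\Pi_m$.*

*Both statements remain true with $\Pi_m$ replaced by the set of priors carried by at most $m+1$ Bernoulli laws.*

PROOF. Identify a Bernoulli law with its mean $p$. The law of $r$ replicates is equivalent to the first $r$ moments of the prior. Hence any family of at most $m+1$ Bernoulli laws is $m$-identifiable. On any $j+2$ points of $(0,1)$, the divided difference is a signed measure $\sigma$ with alternating signs, positive at the last point. It annihilates polynomials of degree at most $j$, and $\int p^{j+1}d\sigma=1$.

If $j\le2m$, the normalized positive and negative parts of $\sigma$ have at most $m+1$ atoms each. They lie in one slice, but their Bayes rules differ at $X=(1,\dots,1)$. By (2.1), this proves (i).

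Let $j=2m+1$, and regard a Bayes rule as a function of the number $i$ of successes. Give the points $\epsilon$ and $1-\epsilon$ prior weights in the ratio $1:\{\epsilon/(1-\epsilon)\}^{j-3}$. As $\epsilon\to0$, the Bayes rule tends to the indicator of $i\ge j-1$, and so
$$b=\sum_i\binom ji(-1)^{j-i}\delta_\pi(i)\to1-j<0.$$
Fix a small $\epsilon$ and add $m-1$ atoms of small mass in $(0,1)$. We obtain a prior $\pi$ with $m+1$ atoms and $b<0$.

Construct $\sigma$ on $2m+3$ points, of which the second, fourth, and so on are the atoms of $\pi$. For small $t>0$, $\pi_t=\pi+t\sigma$ is a prior in the slice of $\pi$. The risk of $\delta_\pi$ at $p$ is a polynomial with leading term $-2bp^{j+1}$, and $\delta_{\pi_t}$ is affine in $t$. Hence
$$r^*(\pi_t)=r^*(\pi)-2bt+O(t^2)>r^*(\pi).$$
Let $\pi'$ maximize $r^*$ on the slice. Since $r^*(\pi)=EX_1X_2-E\delta_\pi^2$, and likewise for $\pi'$, the rules $\delta_\pi$ and $\delta_{\pi'}$ differ. A sequence that is asymptotically optimal at $\pi$ converges to $\delta_\pi$ in mean square. Its limiting risk at $\pi'$ therefore exceeds $r^*(\pi')=r^*_\sim(\pi')$. ∎

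**3. The cost in replicates and in units.** From now on the loss is squared error, $j\ge2m+1$, and $n\ge5$. The letters $c,C$ denote positive constants. In this section they depend only on $j,m,K$ and on the class constants $M,A$ introduced below.

The numerator of the Bayes rule is an expectation involving $j+1$ replicates, one more than we have. We estimate it by learning the relations of Lemma 2.1 from the past units.

Let $\phi$ be a measurable map from $\mathbb R^m$ into a real separable Hilbert space, with $F^m\|\phi\|^2\le1$ for $\pi$-almost all $F$. Put $Y=F^m\phi$. For $u\in L^2(\pi)$ define
$$[u]_t^2=\inf_a\{E(u-\langle a,Y\rangle)^2+t\|a\|^2\}.$$
Then $[u]_t$ is the distance from $(u,0)$ to a linear subspace. It is therefore a seminorm, bounded by the norm of $L^2(\pi)$.

For a function $k$ of $r$ variables, let $|k|_*^2$ be the essential supremum of $F^r(k^2)$ under $\pi$. When $r=m+1$, put
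$$\omega(k,t)=[F^{m+1}k]_t^2+t|k|_*^2.$$

THEOREM 3.1. *Let $k_1,k_2$ be functions of $m+1$ variables and $k_3$ a function of $j-2m-1$ variables, with each $|k_i|_*$ finite. There is an estimator $\hat T$ of $T=P^{j+1}_\pi(k_1\otimes k_2\otimes k_3)$, depending only on $\phi$, the $k_i$ and the past units, such that*
$$E(\hat T-T)^2\le C\,\omega(k_1,n^{-1/2})\,\omega(k_2,n^{-1/2})\,|k_3|_*^2. \tag{3.1}$$

PROOF. Put $\lambda=n^{-1/2}$, and form five disjoint groups of $\lfloor n/5\rfloor$ units. Let $u_i$ be the expectation of $k_i$ given $F$. With $S=E(Y\otimes Y)$ and $b=E(u_1Y)$, the function
$$J_1(a)=E(u_1-\langle a,Y\rangle)^2+\lambda\|a\|^2$$
is minimized at $a_\lambda=(S+\lambda)^{-1}b$.

The operator $W=\phi(X_1,\dots,X_m)\otimes\phi(X_{m+1},\dots,X_{2m})$ has mean $S$, and $E\|W\|^2\le1$ in the Hilbert–Schmidt norm. Replace $W$ by 0 when $\|W\|>n^{1/2}$. This moves its mean by at most $\lambda$ and makes its fourth moment at most $n$. Average over the first group, and let $\hat S$ be the projection of the average on the cone of nonnegative self-adjoint operators. Projection does not increase the distance to $S$. Expanding the fourth moment of a sum of independent terms shows that $\xi=\|\hat S-S\|$ satisfies $E\xi^4\le C\lambda^4$.

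Let $\hat b$ be the average of $k_1(X_1,\dots,X_{m+1})\,\phi(X_{m+2},\dots,X_{2m+1})$ over the second group. It is independent of $\hat S$, and $E\|\hat b-b\|^2\le C\lambda^2|k_1|_*^2$. Put
$$\hat a_1=(\hat S+\lambda)^{-1}\hat b,\qquad z=\hat b-b-(\hat S-S)a_\lambda.$$
Then $y=\hat a_1-a_\lambda$ equals $(\hat S+\lambda)^{-1}z$, and
$$J_1(\hat a_1)-J_1(a_\lambda)=\langle y,(S+\lambda)y\rangle\le\langle y,z\rangle+\xi\|y\|^2\le(1+\xi/\lambda)\|z\|^2/\lambda.$$
The right side has expectation at most $C\lambda(|k_1|_*^2+\|a_\lambda\|^2)$. Since $\lambda\|a_\lambda\|^2\le J_1(a_\lambda)$,
$$EJ_1(\hat a_1)\le C\omega(k_1,\lambda). \tag{3.2}$$
Define $J_2$ and $\hat a_2$ in the same way from $k_2$, using the next two groups.

Write $h_i=\langle\hat a_i,\phi\rangle$ and $v_i=F^mh_i$. Let $\hat T$ be the average over the last group of
$$(h_1\otimes k_2+k_1\otimes h_2-h_1\otimes h_2\otimes1)\otimes k_3,$$
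which is a function of $j$ replicates. Given the first four groups, its bias is $-E[(u_1-v_1)(u_2-v_2)u_3]$. The square of this is at most $J_1(\hat a_1)J_2(\hat a_2)|k_3|_*^2$. The conditional variance of $\hat T$ is at most
$$C\lambda^2(\|\hat a_1\|^2+|k_1|_*^2)(\|\hat a_2\|^2+|k_2|_*^2)|k_3|_*^2.$$
The conditional mean squared error is thus at most $C|k_3|_*^2\prod_{i=1,2}\{J_i(\hat a_i)+\lambda|k_i|_*^2\}$. The two factors are independent, and (3.2) gives (3.1). ∎

Given estimates $\hat q,\hat p$ of the numerator and denominator of a posterior mean $q/p$, define the *ratio rule* $\hat\delta$ to be $\hat q/\hat p$ truncated to $[-K,K]$, and to be 0 if $\hat p\le0$. Separating the cases $\hat p<p/2$ and $\hat p\ge p/2$ gives
$$p\,|\hat\delta-q/p|\le2|\hat q-q|+4K|\hat p-p|. \tag{3.3}$$

Call $\pi$ *locally dominated* if $F\le\bar F$ for $\pi$-almost all $F$, where $\bar F$ is a measure that is finite on some neighborhood of $P^1_\pi$-almost every point. This covers all families on the integers and all families with locally uniformly bounded densities. The statistician need not know $\bar F$.

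THEOREM 3.2. *If $j\ge2m+1$, one sequence of rules is asymptotically optimal for squared error at every locally dominated $\pi\in\Pi_m$. If $j\le2m$, no sequence is.*

PROOF. By Theorems 2.2 and 2.3, only $j=2m+1$ remains. Enumerate the indicators $g_l$ of the dyadic cubes of $\mathbb R^m$, and take $\phi=(2^{-l/2}g_l)_{l\ge1}$. The functions $\langle a,Y\rangle$ are dense in $H_m$. Hence $[u]_t\to0$ as $t\to0$, for each $u\in H_m$.

Divide $[-b_n,b_n)^j$ into dyadic cubes of side $2^{-b_n}$. Let the integers $b_n$ increase to infinity so slowly that there are $O(\log n)$ cubes. For a cube $Q=Q'\times Q''$ with $Q'\subset\mathbb R^m$, estimate $p(Q)=P^j_\pi(Q)$ by its frequency. Estimate $q(Q)=E[\mu F^j(Q)]$ by Theorem 3.1, with
$$k_1=\iota\otimes1_{Q'},\qquad k_2=1_{Q''},\qquad k_3=1,$$
where $\iota(x)=x$. Use the ratio rule on each cube, and 0 elsewhere.

Let $B$ be a finite union of dyadic intervals with $\bar F(B)<\infty$. We may choose it so that $P^1_\pi(B)$ is arbitrarily near 1. The step functions $q(Q)/p(Q)$ tend to $\delta_\pi$ by martingale convergence, and $\sum_QE|\hat p(Q)-p(Q)|\to0$. In view of (3.3) and the boundedness of the rules, it suffices to prove that
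$$\sum_{Q\subset B^j}E|\hat q(Q)-q(Q)|\to0.$$
With $\lambda=n^{-1/2}$, (3.1) bounds the term for $Q$ by
$$C\{[\mu F^m(Q')]_\lambda+\lambda^{1/2}\}\{\bar F^{m+1}(Q'')+\lambda^{1/2}\}.$$
It therefore suffices to prove that $\sum_{Q'\subset B^m}[\mu F^m(Q')]_\lambda\to0$.

For $x\in Q'$ put $f_n(F,x)=F^m(Q')/\bar F^m(Q')$, with $0/0=0$. For large $n$ these functions form a martingale bounded by 1 under the finite measure $\pi\times\bar F^m$ on $\Theta\times B^m$. They are thus a Cauchy sequence in $L^2$. For $n\ge n_0$, the sum in question is
$$\int_{B^m}[\mu f_n(\cdot,x)]_\lambda\,d\bar F^m\le\int_{B^m}[\mu f_{n_0}(\cdot,x)]_\lambda\,d\bar F^m+K\bar F(B)^{m/2}\|f_n-f_{n_0}\|.$$
For fixed $n_0$, the first term on the right is a finite sum, which tends to 0 by Lemma 2.1. The second is uniformly small when $n_0$ is large. ∎

We turn to rates. Fix a finite measure $\nu$ on a Borel set $B$, a subspace $V\subset L^2(\nu)$ of dimension $N$, and a number $\Lambda\ge1$. Functions on powers of $B$ are extended by zero, and $\|\cdot\|$ is the $L^2$ norm for the appropriate power of $\nu$. Put
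$$\Omega(u,t)=\inf_{h\in L^2(\nu^m)}\{E(u-F^mh)^2+t\|h\|^2\},$$
$$\omega_1(t)=t+\sup_{\|g\|\le1}\Omega(\mu F^mg,t),\qquad\omega_2(t)=t+\sup_{\|g\|\le1}\Omega(F^{m+1}g,t).$$
The first modulus measures how nearly the family has an identity of Stein's type. The second measures how well $m$ replicates can imitate $m+1$ in expectation.

THEOREM 3.3. *There is a rule $\delta_n$, constructed from $B,\nu,V,\Lambda$ and not depending on the moduli, with the following property. Suppose that $\pi$-almost every $F$ has on $B$ a $\nu$-density $f$, with $\Lambda^{-1}\le f\le\Lambda$, which lies within distance $n^{-1/2}$ of $V$. Then*
$$R^*_n(\pi,\delta_n)-r^*(\pi)\le C(N\Lambda)^C\,\omega_1(n^{-1/2})\,\omega_2(n^{-1/2})+CP^1_\pi(B^c). \tag{3.4}$$

PROOF. Let $e=(e_1,\dots,e_N)$ be an orthonormal basis of $V$, and take $\phi=(N\Lambda)^{-m/2}e^{\otimes m}$. Then $F^m\|\phi\|^2\le1$. Let a subscript $V$ denote projection on a tensor power of $V$. Since $\|f\|^2\le\Lambda$, for $r\le j$ we have
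$$\|f^{\otimes r}-f_V^{\otimes r}\|\le r\Lambda^{r/2}n^{-1/2}. \tag{3.5}$$
Thus replacing $h$ by $h_V$ changes $F^mh$ by at most $m\Lambda^{m/2}n^{-1/2}\|h\|$. Also $h_V=\langle a,\phi\rangle$ with $\|a\|^2\le(N\Lambda)^m\|h\|^2$.

Let $k_1$ be the product of $\iota$ and $m$ basis functions, and let $k_2,k_3$ be products of basis functions. The preceding bounds give
$$\omega(k_i,n^{-1/2})\le C(N\Lambda)^C\omega_i(n^{-1/2})\quad(i=1,2),\qquad|k_3|_*^2\le\Lambda^j.$$

On $B^j$ the Bayes rule is $q/p$, where $q=E(\mu f^{\otimes j})$ and $p=Ef^{\otimes j}\ge\Lambda^{-j}$. Estimate the $N^j$ coefficients of $q_V$ by Theorem 3.1, and those of $p_V$ by sample means. Using (3.5) and $\omega_i(t)\ge t$, we obtain
$$E\|\hat q-q\|^2+E\|\hat p-p\|^2\le C(N\Lambda)^C\omega_1(n^{-1/2})\,\omega_2(n^{-1/2}).$$
Use the ratio rule on $B^j$ and 0 elsewhere. Then (3.4) follows from (2.1) and (3.3). ∎

Fix $M\ge1$. Let $\Theta_0$ consist of the Lebesgue densities $f$ on $[0,1]$ with $\frac12\le f\le2$ whose $L^2$ distance from the polynomials of degree $l$ is at most $Me^{-l/M}$ for every $l$. This is a uniform analyticity condition. It imposes no relation between different members of a family.

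Take $\nu$ to be Lebesgue measure on $B=[0,1]$, take $\Lambda=2$, and let $V$ be the polynomials of degree at most $\lceil M\log(Mn^{1/2})\rceil$. For every prior on $\Theta_0$, the resulting rule satisfies
$$R^*_n(\pi,\delta_n)-r^*(\pi)\le C(\log n)^C\,\omega_1(n^{-1/2})\,\omega_2(n^{-1/2}). \tag{3.6}$$

For a set $\Gamma$ of priors, let $e_n^*(\Gamma)$ be the minimax regret over $\Gamma$. In the language of [4], this is the excess over the Bayes envelope. For a family $\mathcal M$, let $\bar e_s(\mathcal M)$ be the minimax regret over all priors on $\mathcal M$, with $s$ past units and only $m$ replicates per unit. This is the excess of the statistician who knows the family.

LEMMA 3.1. *Let $\pi_\pm$ be priors on $\Theta_0$. For $r\le j$ put $p_\pm=E_\pm f^{\otimes r}$ and $q_\pm=E_\pm(\mu f^{\otimes r})$. Suppose that $\|p_+-p_-\|^2\le C/s$. Then every rule based on $s$ past units with $r$ replicates has, at one of the two priors, regret at least*
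$$c\,\{(\|q_+-q_-\|-\|p_+-p_-\|)^+\}^2.$$

PROOF. Since $p_\pm\ge2^{-r}$, the laws of the past data have bounded Kullback–Leibler divergence. The integral of the minimum of their densities is therefore at least $c$. By (2.1), the two regrets sum to at least $c\|\delta_+-\delta_-\|^2$, where $\delta_\pm=q_\pm/p_\pm\in[0,1]$. Finally, $\|q_+-q_-\|\le2^r\|\delta_+-\delta_-\|+\|p_+-p_-\|$. ∎

THEOREM 3.4. *Let $j\ge2m+1$. For every Borel family $\mathcal M\subset\Theta_0$ and every prior $\pi$ on $\mathcal M$, the rule in (3.6), which does not depend on $\mathcal M$, satisfies*
$$R^*_n(\pi,\delta_n)-r^*(\pi)\le C(\log n)^C\{\bar e_s(\mathcal M)+n^{-1/2}\},\qquad s=\lceil n^{1/2}\rceil.$$

PROOF. Put $t=n^{-1/2}$. Taking $h=0$ shows that $\omega_2(t)\le C$. It remains to prove that $\omega_1(t)\le C\{\bar e_s(\mathcal M)+t\}$.

Fix $g$ with $\|g\|\le1$. Put $u=\mu F^mg$ and $\Omega=\Omega(u,t)$, and assume $\Omega>0$. Let $h$ attain the infimum, and put $v=(u-F^mh)/\Omega^{1/2}$. The normal equation is $E[(u-F^mh)f^{\otimes m}]=th$. It gives
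$$Ev^2\le1,\qquad\|E(vf^{\otimes m})\|\le t^{1/2},\qquad E(vu)=\Omega^{1/2}.$$
Integrating $E(vf^{\otimes m})$ over the unit cube also gives $|Ev|\le t^{1/2}$.

Put $w=v-Ev$ and $a=Ew^+=Ew^-\le\frac12$. Then $\pi_\pm=(1-a+w^\pm)\pi$ are priors on $\mathcal M$, and their difference is $w\pi$. For $r=m$ they satisfy
$$\|p_+-p_-\|\le Ct^{1/2},\qquad\|q_+-q_-\|\ge E(wu)\ge\Omega^{1/2}-Ct^{1/2}.$$
Since $t\le2/s$, Lemma 3.1 gives $\Omega\le C\{\bar e_s(\mathcal M)+t\}$. ∎

Both the square root in Theorem 3.4 and the product in (3.6) are sharp. Let $0<\alpha\le1$ and $0\le\beta\le\alpha$. Let $\Gamma_\alpha$ consist of the priors carried by some family $\mathcal M\subset\Theta_0$ with $\bar e_s(\mathcal M)\le As^{-\alpha}$ for all $s\ge1$. Let $\Gamma_{\alpha,\beta}$ consist of the priors on $\Theta_0$ with $\omega_1(t)\le At^\alpha$ and $\omega_2(t)\le At^\beta$ for $0<t\le1$.

THEOREM 3.5. *For each $j\ge2m+1$, and for $A$ sufficiently large in terms of $j,m,M$,*
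$$c\,n^{-\alpha/2}\le e_n^*(\Gamma_\alpha)\le C(\log n)^C\,n^{-\alpha/2},$$
$$c\,n^{-(\alpha+\beta)/2}\le e_n^*(\Gamma_{\alpha,\beta})\le C(\log n)^C\,n^{-(\alpha+\beta)/2}.$$

PROOF. The upper bounds follow from Theorem 3.4 and (3.6).

For the lower bounds, let $e_0=1,e_1,e_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\mu=\frac12+12^{-1/2}\langle f,e_1\rangle$. Consider types $z=(i,\epsilon)\in\{0,\dots,j\}\times\{-1,1\}$. Assign them distinct polynomials $e_z$ among $e_3,\dots,e_{2j+4}$. Put
$$\lambda=n^{-1/2},\qquad w=\lambda^\beta,\qquad\kappa^2=\lambda^{\alpha-\beta},\qquad\gamma^2=c_1\lambda^{1-\beta}.$$
For $\sigma=\pm1$ define
$$\tau_\sigma(z)=2^{-j-1}\binom ji\{1+\tfrac12\sigma\epsilon(-1)^i\},$$
$$g_z=1+c_0(\kappa\epsilon e_1+ie_2),\qquad f_{\sigma,z}=g_z+c_0\gamma e_z/\tau_\sigma(z).$$
Choose $c_0$ so small that these densities lie in $\Theta_0$ whenever $c_1\le1$. Let $\pi_\sigma$ give mass $1-w$ to the uniform density and mass $w\tau_\sigma(z)$ to $f_{\sigma,z}$.

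Expand $\sum_z\tau_\sigma(z)f_{\sigma,z}^{\otimes j}$ in powers of $\gamma$. In the constant term, the part depending on $\sigma$ is a multiple of
$$\sum_{i,\epsilon}\binom ji(-1)^i\epsilon\,g_{(i,\epsilon)}^{\otimes j}.$$
This vanishes, because the part of $g_z^{\otimes j}$ that is odd in $\epsilon$ has degree at most $j-1$ in $i$. In the linear term the factors $\tau_\sigma(z)$ cancel. Consequently
$$\|p_+-p_-\|\le Cw\gamma^2=Cc_1\lambda,$$
with $C$ independent of $c_1$. On the other hand, $\langle q_\sigma,e_2^{\otimes j}\rangle=E_\sigma[\mu\langle f,e_2\rangle^j]$ and $|\sum_i\binom ji(-1)^ii^j|=j!$. Hence
$$\|q_+-q_-\|\ge2^{-j}12^{-1/2}c_0^{j+1}j!\,w\kappa,\qquad w\kappa=\lambda^{(\alpha+\beta)/2}\ge\lambda.$$
Fix $c_1$ small. By Lemma 3.1, every rule has regret at least $cn^{-(\alpha+\beta)/2}$ at one of $\pi_\pm$.

It remains to place these priors in the stated classes. Suppose a function $u$ equals $u_0$ at the uniform density and $u_z$ at $f_{\sigma,z}$, with $|u_z-u_0|\le b$. We may approximate it using $h=u_0$, or represent it exactly using
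$$h(x)=u_0+\sum_z(u_z-u_0)\,\tau_\sigma(z)\,e_z(x_1)/(c_0\gamma).$$
The better of the two choices gives
$$\Omega(u,t)\le C\{tu_0^2+b^2w\min(1,t/\lambda)\}.$$
For $u=F^{m+1}g$ with $\|g\|\le1$, both $|u_0|$ and $b$ are at most $C$. So $\omega_2(t)\le C\{t+w(t/\lambda)^\beta\}\le Ct^\beta$.

Next write $\mu F^mg=\frac12F^mg+(\mu-\frac12)F^mg$. The first term is represented exactly by $g/2$. For the second, $u_0=0$ and $b\le C\kappa$. So $\omega_1(t)\le C\{t+\kappa^2w(t/\lambda)^\alpha\}\le Ct^\alpha$. Thus $\pi_\pm\in\Gamma_{\alpha,\beta}$.

Finally take $\beta=0$, so that $\pi_\sigma$ is carried by $\mathcal M_\sigma=\{f_{\sigma,z}\}_z$. A statistician who knows $\mathcal M_\sigma$ can estimate the weights of any prior on it by sample means of $\tau_\sigma(z)e_z(X_1)/(c_0\gamma)$. After projection on the simplex, the mean squared error from $s$ units is at most $C\min\{1,1/(s\gamma^2)\}$. The Bayes rule is a $C\kappa$-Lipschitz function of the weights, because $|\mu-\frac12|\le C\kappa$ and the densities are bounded above and below. Therefore
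$$\bar e_s(\mathcal M_\sigma)\le C\lambda^\alpha\min\{1,1/(s\lambda)\}\le Cs^{-\alpha},$$
and $\pi_\pm\in\Gamma_\alpha$. ∎

The lower bounds hold for every fixed $j$, so further replicates do not remove the squaring in general. It disappears when $\beta=\alpha$, where the rate is $n^{-\alpha}$ up to logarithms.

**4. Two examples.** We use the following rule, which refers to no family. Set aside half of the past units. Let $\nu_l$ be the proportion of them whose first replicate lies in $[l,l+1)$. Let $B$ be the union of those intervals for which $|l|\le\log n$ and $\nu_l\ge(\log n)^2/n$. Let $\nu$ give each retained interval mass $\nu_l$, placed at $l$ if the data are counts and spread uniformly otherwise.

Let $V$ consist of the functions that are polynomials of degree at most $\log n$ on each retained interval, and put $\Lambda=\exp\{\log n/(\log\log n)^{1/2}\}$. Apply Theorem 3.3, with $m=1$, to the remaining units, using the rule 0 if $B$ is empty.

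(a) *Poisson observations.* The family consists of Poisson laws with means in a fixed compact subset of $(0,\infty)$.

(b) *Normal observations.* The family consists of normal laws with a fixed, unknown, positive variance and means in a fixed bounded set.

In both cases $K$ is taken large enough that the family lies in $\Theta$.

THEOREM 4.1. *Let $j\ge3$. In each of the cases* (a) *and* (b), *the regret of this rule is at most $n^{-1+o(1)}$, uniformly over all priors on the family.*

PROOF. Constants may now depend on the family. Fix a member $F_0$. Index the others by the shift $\theta$ of the mean, measured in standard deviations of $F_0$, so that $|\theta|\le b$ for some $b$. The generating functions of the Charlier and Hermite polynomials give, in the two cases,
$$\ell_\theta=dF_\theta/dF_0=\sum_{k\ge0}\psi_k\,\theta^k/(k!)^{1/2}, \tag{4.1}$$
with $\psi_k$ orthonormal in $L^2(F_0)$. In both cases $\int\ell_\theta^4\,dF_0\le C$ and $|\log\ell_\theta(x)|\le C(1+|x|)$. Also $F_\theta(|x|>R)\le n^{-2}$ for $R=C\log n/\log\log n$.

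By Chernoff's bound, the following holds outside an event of probability $O(1/n)$. Every retained $\nu_l$ is within a factor 2 of its expectation, and every discarded interval with $|l|\le\log n$ has probability at most $2(\log n)^2/n$. The exceptional event contributes $O(1/n)$ to the regret. We condition on a first half-sample outside it.

Then $B\subset[-R-1,R+1]$, where each $\ell_\theta$ lies between $e^{-CR}$ and $e^{CR}=n^{o(1)}$. Hence $P^1_\pi(B^c)$ and $F_0(B^c)$ are at most $n^{-1+o(1)}$. In case (b), each density varies by a factor of at most $e^{CR}$ on a retained interval. So in both cases $dF_\theta/d\nu$ lies between $\Lambda^{-1}$ and $\Lambda$ on $B$ for large $n$.

In case (a) this density belongs to $V$. In case (b), the Taylor polynomial of degree $k$ approximates the normal density on a unit interval to within $C^k/(k!)^{1/2}$. For $k=\lfloor\log n\rfloor$ this is smaller than any power of $1/n$, and it remains so after division by $\nu_l$. The hypotheses of Theorem 3.3 therefore hold, with $N\Lambda=n^{o(1)}$.

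It remains to bound the moduli. Since $\mu F^1g=F^2(\iota\otimes g)$, both concern functions $F_\theta^2g$ in which $g$ has norm at most $n^{o(1)}$ in $L^2(F_0^2)$. By (4.1),
$$F_\theta^2g=\sum_rg_r\,\frac{(2^{1/2}\theta)^r}{(r!)^{1/2}},\qquad g_r=\sum_{k\le r}\Big\{2^{-r}\binom rk\Big\}^{1/2}\int g\,(\psi_k\otimes\psi_{r-k})\,dF_0^2.$$
The Cauchy–Schwarz inequality gives $\sum_r g_r^2\le n^{o(1)}$.

Put $r_n=\lceil2\log n/\log\log n\rceil$ and $h=\sum_{r\le r_n}2^{r/2}g_r\psi_r$. Then $\int h^2dF_0\le n^{o(1)}$, and
$$(F_\theta^2g-F_\theta^1h)^2\le n^{o(1)}\sum_{r>r_n}(2b^2)^r/r!\le n^{-1+o(1)}.$$
Restricting $h$ to $B$ changes $F^1_\theta h$ by an amount whose square is at most
$$\int h^2dF_0\int_{B^c}\ell_\theta^2\,dF_0\le n^{o(1)}F_0(B^c)^{1/2}\le n^{-1/2+o(1)}.$$
The restriction has norm at most $n^{o(1)}$ in $L^2(\nu)$. Thus, for $t$ of order $n^{-1/2}$, both $\omega_1(t)$ and $\omega_2(t)$ are at most $n^{-1/2+o(1)}$. The theorem follows from (3.4). ∎

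The exponent is the same as that obtained when the normal or Poisson likelihood is known [11], [14].
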